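# Study of the Code Learnt by an AutoEncoder for Step Functions: Gradient Descent Makes It Geometric

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder compresses a signal into a short code, from which it then rebuilds the signal. When the signals depend on a single parameter, one would like the code to be an affine function of that parameter. Maxcici [1] examined this goal on step functions, whose only parameter is the position of the jump. Proposition 4.2 of [1] shows that a single sigmoid layer reconstructs all the steps from a linear code, with arbitrarily small error. Reconstruction does not determine the code, however. A freely trained network in [1], with a deeper decoder, learnt a nonlinear code, and the reason was left unexplained.

In this paper, we ask what happens to the sigmoid solution if we keep training it. Does it keep its linear code? If not, is there one code that training prefers?

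There is such a code, and it is a geometric progression. Let $z_i$ be the code of the step of length $n$ with $i$ ones, under a linear encoder without bias. Start gradient descent on the squared error from any point where this error is below $1/4$. We prove in Theorem 4.7 that, up to a global sign, as the training time $t$ tends to infinity,

$$z_i\sim\sqrt{\log t}\;\left(\frac{n\log t}{2n-1}\right)^{\frac{2i-n-1}{2n}},\qquad i=1,\dots,n .$$

Thus it is the *logarithm* of the code that becomes affine in the position. Neither the exponents nor the constants depend on the initialization. We also show that a bias in the encoder cannot preserve a linear code, whereas penalizing the weights alone selects one.

This is a question about the implicit bias of gradient descent. For linear models [2] and homogeneous networks [3, 4], training approaches a Karush–Kuhn–Tucker (KKT) point of a margin problem. Our network is not homogeneous, because of the decoder's bias $\mathbf b$. The closest results are the following.

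- Nacson et al. [5] study norm-constrained minimizers for sums of homogeneous models. Kunin et al. [6] study gradient flow for quasi-homogeneous models, under extra convergence and separability assumptions. Both lead here to minimizing $\|\mathbf b\|$ at unit margin, with weights of the order of the square root of the margin. For the encoder without bias, we will see that this problem has no KKT point, and that the encoder's $n$ weights grow at $n$ different rates.
- Cai et al. [7] treat nearly homogeneous networks. Their assumptions imply that the part of highest degree separates the data by itself, which is impossible here.
- Refinetti and Goldt [9] describe a late power-law rescaling of the weights in autoencoders with a sigmoidal hidden layer. Their analysis concerns the recovery of principal components.

To our knowledge, no earlier result determines the late-time code in our setting. We borrow the smoothed margin, and the idea of comparing it with a norm, from Lyu and Li [3]. The conservation of the difference between the squared norms of two layers is also classical [8].

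## 2 Notations

- Vectors are bold and $\|\cdot\|$ is the Euclidean norm. The signal length $n\ge2$ is fixed.
- The index $i\in\{0,\dots,n\}$ designates a sample, and $j\in\{1,\dots,n\}$ an entry.
- The encoder's parameters form $\mathbf w$. The decoder has weights $\mathbf a$ and biases $\mathbf b$. We write $\mathbf p=(\mathbf w,\mathbf a,\mathbf b)$, $\mathbf v=(\mathbf w,\mathbf a)$ and $R=\|(\mathbf a,\mathbf b)\|$.
- The sigmoid is $\sigma(u)=1/(1+e^{-u})$.
- $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies between two positive constants. Constants may depend on $n$, on the loss and on the initial point.

## 3 Data

**Definition 3.1 (Step Function).** For $i=0,\dots,n$, the step $\mathbf x^{(i)}\in\mathbb R^n$ has entries $x^{(i)}_j=1$ for $j\le i$ and $x^{(i)}_j=0$ for $j>i$.

These are the $n+1$ signals of [1] with amplitude $1$, read from right to left. We put $\varepsilon_{ij}=2x^{(i)}_j-1\in\{-1,1\}$.

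## 4 Architecture

The code and the output of sample $i$ are

$$z_i=w_0+w_1+\dots+w_i,\qquad y^{(i)}_j=\sigma(a_jz_i-b_j).$$

The encoder is *biased* if $w_0$ is trained, and *plain* if $w_0=0$ is not a parameter. The plain encoder follows the rule in [1] of omitting unnecessary biases.

The *margins* and the loss are

$$q_{ij}=\varepsilon_{ij}(a_jz_i-b_j),\qquad L(\mathbf p)=\sum_{i,j}\ell(q_{ij}).$$

We train under the following conditions.

(I) The loss is the squared error, $\ell(q)=(1+e^q)^{-2}$, or the cross-entropy, $\ell(q)=\log(1+e^{-q})$. We set $\kappa=2$ in the first case and $\kappa=1$ in the second.

(II) The initial point satisfies $L<\ell(0)$.

(III) The path $\mathbf p(t)$ is the gradient flow $d\mathbf p/dt=-\nabla L$, or gradient descent with a constant step $\eta$ that is small enough in terms of the initial point. In the second case, iterate $k$ is placed at time $k\eta$ and we interpolate linearly.

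Condition (II) holds for the linear-code solution $w_j=1$, $a_j=\alpha$, $b_j=\alpha(j-\frac12)$, with $w_0=0$ and $\alpha$ large. It also holds eventually on every gradient flow whose loss tends to zero.

**Definition 4.1 (Smoothed Margin).** When $L(\mathbf p)<\ell(0)$, the smoothed margin is the number $s>0$ such that $\ell(s)=L(\mathbf p)$.

Since $\ell$ is positive and decreasing, all the margins are at least $s$. In particular,

$$a_jz_j\ge b_j+s,\qquad a_jz_{j-1}\le b_j-s,\qquad a_jw_j\ge2s. \tag{1}$$

Similarly, $a_j(z_n-z_0)\ge2s$. Hence $a_1,\dots,a_n,w_1,\dots,w_n$ have the same sign. The map $\mathbf v\mapsto-\mathbf v$ preserves the loss, so we take this sign to be positive throughout.

### 4.1 Training Path

We will use $s$ as the time variable. On $q\ge0$, both losses satisfy

$$\ell\asymp-\ell'\asymp e^{-\kappa q},\qquad -\ell'/\ell=\kappa+O(e^{-q}),\qquad \ell''=O(\ell).$$

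We have $\nabla s=\sum\pi_{ij}\nabla q_{ij}$, where $\pi_{ij}=\ell'(q_{ij})/\ell'(s)\asymp e^{-\kappa(q_{ij}-s)}$. Using $\sum\ell(q_{ij})=\ell(s)$, we obtain

$$\sum\pi_{ij}\asymp1,\qquad\sum\pi_{ij}=1+O(e^{-s}),\qquad\sum\pi_{ij}(q_{ij}-s)=O(1). \tag{2}$$

So $Q=\sum\pi_{ij}q_{ij}$ satisfies $Q\asymp s$ and $Q=s+O(1)$. The margins are linear in $(\mathbf a,\mathbf b)$, which gives $(\mathbf 0,\mathbf a,\mathbf b)\cdot\nabla s=Q>0$. We can therefore define

$$\mathbf p'=(\mathbf w',\mathbf a',\mathbf b')=\frac{\nabla s}{\|\nabla s\|^2}.$$

A prime on a parameter will always denote a component of this vector. We have

$$\mathbf a\cdot\mathbf a'+\mathbf b\cdot\mathbf b'=Q\|\mathbf p'\|^2,\qquad\|\mathbf p'\|\le R/Q,\qquad\mathbf w\cdot\mathbf w'=\mathbf a\cdot\mathbf a'. \tag{3}$$

The last identity holds because $s$ is invariant under $(\mathbf w,\mathbf a)\mapsto(\mu\mathbf w,\mathbf a/\mu)$.

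**Lemma 4.1.** *Along the training path, $s$ is strictly increasing and $s\sim\kappa^{-1}\log t$. Moreover,*

$$\|\mathbf p\|=O(s),\qquad\|\mathbf w\|^2-\|\mathbf a\|^2=O(1),\qquad\frac{d\mathbf p}{ds}=\mathbf p'+O(s^{-3}),$$

*where derivatives are taken away from the corners of the path.*

*Proof.* Let $s_0$ be the initial value of $s$. Take a large $K\ge1$, to be fixed below, and follow the path as long as $s>s_0/2$ and $\|\mathbf p\|<Ks$. In this region,

$$c_K\le\|\nabla s\|\le C_Ks,\qquad\|\nabla^2L\|\le C_Ks^2e^{-\kappa s}.$$

For the flow, $d\mathbf p/ds=\mathbf p'$ and $ds/dt=|\ell'(s)|\,\|\nabla s\|^2$. Hence

$$c_Ke^{-\kappa s}\le ds/dt\le C_Ks^2e^{-\kappa s}. \tag{4}$$

For gradient descent, let $\mathbf d$ be the gradient at the start of the current step. Let $h$ be the maximum of $\|\nabla^2L\|$ on the part of this step already covered. Then $\|\nabla L-\mathbf d\|\le\eta h\|\mathbf d\|$. For small $\eta$ we have $\eta h\le1/4$, so (4) still holds with other constants.

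In particular, $s$ increases by a bounded amount in each step. It follows that $h\le C_Ks^2e^{-\kappa s}$ with the current value of $s$. Now compare $d\mathbf p/ds=\mathbf d/(\mathbf d\cdot\nabla s)$ with $\mathbf p'=\nabla L/(\nabla L\cdot\nabla s)$. If $\eta$ is small enough in terms of $K$ and $s_0$, then

$$\|d\mathbf p/ds-\mathbf p'\|\le C\eta h\|\mathbf p'\|\le K^{-1}s^{-3}.$$

For both algorithms, (3) therefore gives

$$\frac{dR}{ds}\le R\Big(\frac1s+\frac C{s^2}\Big)+\frac1{s^3},\qquad\Big|\frac d{ds}\big(\|\mathbf w\|^2-\|\mathbf a\|^2\big)\Big|\le\frac2{s^2},$$

with $C$ independent of $K$. Integrating, we find that $\|\mathbf w\|^2-\|\mathbf a\|^2$ is bounded and that $\|\mathbf p\|\le C_1s$, with $C_1\ge1$ independent of $K$. If we choose $K=2C_1$, the path never leaves the region. Finally, (4) gives $\kappa s=\log t+O(\log\log t)$. $\square$

### 4.2 Balance of the Layers

Until the end of section 4.4, all estimates are taken along the training path as $s\to\infty$. By (3) and Lemma 4.1, $\|\mathbf p'\|=O(1)$. Put $\lambda_{ij}=\pi_{ij}\|\mathbf p'\|^2>0$. Then $\mathbf p'=\sum\lambda_{ij}\nabla q_{ij}$, and (2) gives

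$$\sum\lambda_{ij}=\|\mathbf p'\|^2+o(1),\qquad 0\le\lambda_{ij}(q_{ij}-s)=O(1). \tag{5}$$

We write $M_j=\sum_{i<j}\lambda_{ij}$ and $P_j=\sum_{i\ge j}\lambda_{ij}$.

**Lemma 4.2.** *For $1\le k\le n$,*

$$b_k'=M_k-P_k,\qquad a_ka_k'=\sum_i\varepsilon_{ik}\lambda_{ik}a_kz_i, \tag{6}$$

$$\sum_{i<k}\lambda_{ik}a_kz_i=(b_k-s)M_k+O(1), \tag{7}$$

$$z_kw_k'+\sum_{i>k}w_iw_i'-\sum_{j\ge k}a_ja_j'=\sum_{j<k\le i}\lambda_{ij}a_jz_i+\sum_{i<k\le j}\lambda_{ij}a_jz_i. \tag{8}$$

*Proof.* The identities (6) are read from the components of $\mathbf p'=\sum\lambda_{ij}\nabla q_{ij}$. For $i<k$ we have $a_kz_i=(b_k-s)-(q_{ik}-s)$, so (7) follows from (5).

For (8), multiply the codes $z_i$ with $i\ge k$ by $\mu$, and divide the weights $a_j$ with $j\ge k$ by $\mu$. Differentiate at $\mu=1$. The resulting direction has components $z_k$ on $w_k$, $w_i$ on $w_i$ for $i>k$, and $-a_j$ on $a_j$ for $j\ge k$. Its other components vanish.

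In this direction, the derivative of $q_{ij}$ is $a_jz_i$ if $j<k\le i$ or $i<k\le j$, and zero otherwise. Taking the scalar product of the direction with $\mathbf p'$ gives (8). $\square$

The same computation explains why the usual description of the limit fails for the plain encoder. At a KKT point of $\min\{\frac12\|\mathbf b\|^2: q_{ij}\ge1\}$, we would have $(\mathbf 0,\mathbf 0,\mathbf b)=\sum\lambda_{ij}\nabla q_{ij}$, with nonnegative multipliers supported on the margins equal to $1$. Then (6)–(8) would hold with $s=1$ and without error terms. For $k=2$ they give $(b_2-1)M_2\le0$, although $M_2\ge b_2\ge1+a_2z_1>1$.

We need instead a quantity that measures the progress of training. Define

$$E=\frac{R^2}{2s^2},\qquad D=\|\mathbf w'\|^2+\Big\|\mathbf a'-\frac{\mathbf a}s\Big\|^2+\Big\|\mathbf b'-\frac{\mathbf b}s\Big\|^2,\qquad\tau=\log s.$$

**Lemma 4.3.** *We have $dE/d\tau=-D+O(1/s)$. In particular, $\int^\infty D\,d\tau<\infty$.*

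*Proof.* By (3), $(\mathbf a\cdot\mathbf a'+\mathbf b\cdot\mathbf b')/s=\|\mathbf p'\|^2+O(1/s)$. Lemma 4.1 then gives

$$dE/d\tau=\|\mathbf p'\|^2-R^2/s^2+O(1/s).$$

Expanding the squares gives $D=R^2/s^2-\|\mathbf p'\|^2+O(1/s)$. The integral is finite because $E\ge0$. $\square$

### 4.3 Collapse of the Linear Code

The result of this section holds for both encoders.

**Proposition 4.4.** *For every $j$, we have $|b_j|\le s+o(s)$ and*

$$\frac{\operatorname{dist}\big(0,[z_{j-1},z_j]\big)}{z_j-z_{j-1}}\longrightarrow0 .$$

*Proof.* The derivative of $(\mathbf a,\mathbf b)/s$ with respect to $\tau$ has norm at most $\sqrt D+O(s^{-3})$. By Lemma 4.3, the oscillation of this vector on $[\tau,\tau+1]$ tends to $0$. So does the minimum of $D$ on that interval. It is therefore enough to bound $|b_j|$ along sequences on which $D\to0$.

By (3), we have

$$\|\mathbf a\|^2/s=\mathbf w\cdot\mathbf w'-\mathbf a\cdot(\mathbf a'-\mathbf a/s)=O(s\sqrt D).$$

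Along such a sequence, this gives $\|\mathbf a\|=o(s)$, and then $\|\mathbf v\|=o(s)$ by Lemma 4.1. We claim that

$$(b_k-s)M_k\le o(s). \tag{9}$$

If $z_{k-1}\le0$, this follows from (7). Otherwise, consider (8), whose left side is $O(\|\mathbf v\|)=o(s)$. A negative term on its right side has $z_i<0$ and $i<k\le j$. For such a term,

$$a_j|z_i|\le q_{ij}-q_{k-1,j}\le q_{ij}-s,$$

so the term is $O(1)$ by (5). Keeping only the terms with $j=k$ and using (7), we obtain (9).

Whenever $b_k>s$, we have $M_k\ge b_k'\ge1-o(1)$. Hence (9) gives $b_k\le s+o(s)$. For the plain encoder, $b_k>0$ and the bound on $|b_k|$ is proved.

For the biased encoder, the reflection

$$(z_i,a_j,b_j)\mapsto(-z_{n-i},\,a_{n+1-j},\,-b_{n+1-j})$$

permutes the margins and exchanges the roles of $M$ and $P$. The reflected version of the direction used in (8) also has norm $O(\|\mathbf v\|)$. The same argument thus gives $(-b_k-s)P_k\le o(s)$. Since $P_k\ge-b_k'$, we get $-b_k\le s+o(s)$.

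Finally, (1) gives $a_jz_{j-1}\le o(s)$ and $-a_jz_j\le o(s)$. Dividing by $a_jw_j\ge2s$ proves the last statement. $\square$

Applying the proposition with $j=1$ and $j=n$ gives the following.

**Corollary 4.4.1.** *The codes of all the non-constant steps occupy a vanishing fraction of the range of the code:*

$$\frac{z_{n-1}-z_1}{z_n-z_0}\longrightarrow0.$$

For a linear code, this fraction is $(n-2)/n$. So training destroys linearity for every $n\ge3$, while the reconstruction error tends to zero.

### 4.4 Geometric Code

We now take the plain encoder and determine the code precisely. Put $e_j=b_j-s$ and $A=\|\mathbf a\|$. By (1), $e_j\ge a_jz_{j-1}\ge0$ and $a_jz_j\ge2s$. Therefore

$$\prod_{j=2}^ne_j\ \ge\ \prod_{j=2}^na_jz_{j-1}\ =\ \frac{\prod_{j=1}^na_jz_j}{a_1z_n}\ \ge\ \frac{(2s)^n}{a_1z_n}. \tag{10}$$

This inequality says that the biases can approach their lower bound $s$ only if the weights are large. We measure the two effects with

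$$G=E-\frac n2,\qquad T=sG=\sum_je_j+\frac{\|\mathbf e\|^2+A^2}{2s},\qquad\varphi=2s\Big(\frac{2s}{A^2}\Big)^{\frac1{n-1}}.$$

**Lemma 4.5.** *We have $e_j=o(s)$ and $z_{j-1}=o(z_j)$ for all $j$, and $a_j=o(A)$ for $j\ge2$. Moreover, $a_1\sim w_n\sim z_n\sim A$, and*

$$T\ge(1-o(1))\Big((n-1)\varphi+\frac{A^2}{2s}\Big)\ge c\,s^{1-1/n}. \tag{11}$$

*Proof.* The first two statements are Proposition 4.4. They imply $z_n\sim w_n\sim\|\mathbf w\|$. For $j\ge2$, we have $a_j\le e_j/z_1\le a_1e_j/(2s)=o(a_1)$, so $a_1\sim A$. Since $A\|\mathbf w\|\ge2s$ and $\|\mathbf w\|^2=A^2+O(1)$, we also have $\|\mathbf w\|\sim A$.

The right side of (10) is therefore equivalent to $\varphi^{n-1}$. The arithmetic–geometric mean inequality gives the first bound in (11). It also gives the second, because $\varphi^{n-1}\cdot A^2/(2s)=(2s)^{n-1}$. $\square$

The next lemma is the main step. When $D$ is not too large, the identities (8) force $e_2,\dots,e_n$ to be nearly equal. Their common value is the growth rate $J=\mathbf a\cdot\mathbf a'$ of $A^2/2$.

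**Lemma 4.6.** *Along any sequence $s\to\infty$ on which $D=O(G)$,*

$$J=\varphi+o(T),\qquad T=(n-1)\varphi+\frac{A^2}{2s}+o(T),\qquad T=O(A^2/s).$$

*Proof.* By Lemma 4.5, $G\to0$ and $T\to\infty$. Since $A\le s\sqrt{2G}$, we have

$$\|\mathbf v'\|\le\sqrt D+A/s=O(\sqrt G),\qquad|J|\le A\|\mathbf v'\|=O(T). \tag{12}$$

Also $b_j'=b_j/s+o(1)\to1$, so $\|\mathbf p'\|^2\to n$. By (5) and (6), $\sum_j(M_j+P_j)\to n$ and $M_j-P_j\to1$. Hence $P_j\to0$ and $M_j\to1$.

We first show that only the two samples adjacent to a jump matter. For large $s$, Lemma 4.5 gives

$$q_{ij}-s\ge a_j(z_{j-1}-z_i)\ge a_jz_i\quad(i\le j-2),$$

$$q_{ij}-s\ge a_j(z_i-z_j)\ge\tfrac12a_jz_i\quad(i\ge j+1).$$

By (5), $\lambda_{ij}a_jz_i=O(1)$ in both cases. The remaining terms are

$$F_k^-=\lambda_{k-1,k}\,a_kz_{k-1},\qquad F_k^+=\lambda_{kk}\,a_kz_k.$$

Equations (6) and (7) become

$$a_ka_k'=F_k^+-F_k^-+O(1),\qquad F_k^-=e_kM_k+O(1). \tag{13}$$

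For $k\ge2$, the right side of (8) is $F_k^-+O(1)$. By Lemma 4.5 and (12), its left side is $w_nw_n'+o(T)$. For the same reason, $J=\mathbf w\cdot\mathbf w'=w_nw_n'+o(T)$. Thus

$$F_k^-=J+o(T),\qquad e_k=J+o(T)\qquad(k\ge2). \tag{14}$$

As $F_1^-=0$, we have $e_1=O(1)$. Consequently,

$$T=(n-1)J+\frac{A^2}{2s}+o(T). \tag{15}$$

By (12), $|J|\le C\sqrt{TA^2/s}$. So (15) implies $T=O(A^2/s)$.

It remains to prove $J=\varphi+o(T)$. From (10) and (14), we get $0\le\varphi\le J+o(T)$. Passing to subsequences, we may suppose that $J/T$ converges. If the limit is zero, we are done.

Suppose that the limit is positive. We have $a_1a_1'=J+o(T)$, and $a_ka_k'=o(T)$ for $k\ge2$. By (13) and (14), $F_k^+\sim J\to\infty$ for all $k$, and $F_k^-\sim e_k\sim J$ for $k\ge2$. Now (5) says

$$\lambda_{k-1,k}(e_k-a_kz_{k-1})=O(1),\qquad\lambda_{kk}(a_kz_k-b_k-s)=O(1).$$

Dividing by $F_k^-$ and $F_k^+$ respectively, we find $e_k\sim a_kz_{k-1}$ for $k\ge2$, and $a_kz_k\sim b_k+s\sim2s$ for all $k$. Both inequalities in (10) are then asymptotic equalities, and so $J\sim\varphi$. $\square$

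We can now pass from these particular sequences to the whole path.

**Theorem 4.7.** *Train the autoencoder with the plain encoder under conditions (I)–(III). Then $s\sim\kappa^{-1}\log t$ and, with*

$$\rho=\Big(\frac{2n\,s}{2n-1}\Big)^{1/n},$$

*we have, for $1\le j\le n$,*

$$z_j\sim\sqrt{2s}\,\rho^{\,j-\frac{n+1}2},\qquad a_j\sim\sqrt{2s}\,\rho^{\,\frac{n+1}2-j},\qquad b_j\sim s. \tag{16}$$

*Proof.* We rescale by setting

$$X=\frac{A^2}{2s^{2-1/n}},\qquad g=s^{1/n}G,\qquad\delta=s^{1/n}D,\qquad Y=s^{1/n-1}J.$$

Let $\psi(X)=2X^{-1/(n-1)}$ and $\Psi(X)=X+(n-1)\psi(X)$. Then $\varphi=s^{1-1/n}\psi(X)$, and (11) reads

$$g\ge(1-o(1))\Psi(X)\ge c>0. \tag{17}$$

Lemmas 4.1 and 4.3 give

$$\frac{dg}{d\tau}=\frac gn-\delta+o(1),\qquad\frac{dX}{d\tau}=Y-\Big(2-\frac1n\Big)X+o(1). \tag{18}$$

*Step 1: $g$ is bounded.* We claim that $\delta\ge g$ whenever $s$ and $g$ are both large enough. Otherwise, there is a sequence with $s\to\infty$, $g\to\infty$ and $D<G$. On it, Lemma 4.6 gives $g=O(X)$, so $X\to\infty$ and $\varphi=o(T)$. The same lemma then gives $J=o(T)$ and $T\sim A^2/(2s)$. By Cauchy–Schwarz,

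$$D\ge\frac{\big(\mathbf a\cdot(\mathbf a'-\mathbf a/s)\big)^2}{A^2}=\frac{(J-A^2/s)^2}{A^2}\sim\frac{A^2}{s^2}\sim2G,$$

which is a contradiction.

By the claim and (18), $dg/d\tau<0$ whenever $s$ and $g$ are large. So $g$ is bounded. By (17), $X$ stays in a compact subset of $(0,\infty)$. By (18),

$$\int_\tau^{\tau+1}\delta=O(1). \tag{19}$$

*Step 2: the conclusions of Lemma 4.6 hold on average.* Put

$$r=|Y-\psi(X)|+|g-\Psi(X)|.$$

At all times, $|J|\le A(\sqrt D+A/s)$, that is, $|Y|\le\sqrt{2X\delta}+2X$. Hence $r\le C(1+\sqrt\delta)$.

Fix $K\ge1$. Since $g\asymp1$, Lemma 4.6 shows that $r\to0$ on the set of times where $\delta\le K$. At the other times, $r\le2C\delta/\sqrt K$. Using (19) and then letting $K\to\infty$, we obtain

$$\int_\tau^{\tau+1}r\longrightarrow0. \tag{20}$$

*Step 3: $X$ and $g$ converge.* The function $\psi(X)-(2-\frac1n)X$ has derivative below $-1$. It vanishes at

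$$X_*=\Big(\frac{2n}{2n-1}\Big)^{\frac{n-1}n}.$$

So (18) gives, almost everywhere,

$$\frac d{d\tau}|X-X_*|\le-|X-X_*|+r+o(1).$$

With (20), this proves $X\to X_*$. Equivalently,

$$A^2\sim2s\rho^{\,n-1},\qquad\varphi\sim2s/\rho. \tag{21}$$

By (18), $dg/d\tau\le C$. If $g(\tau)\ge\Psi(X_*)+2\epsilon$, then $g\ge\Psi(X_*)+\epsilon$ on $[\tau-\epsilon/C,\tau]$. For fixed $\epsilon>0$ and large $\tau$, this contradicts (20). Together with (17), we conclude that $g\to\Psi(X_*)$.

*Step 4: the shape of the code.* We now have

$$\sum_{j\ge2}e_j\le s^{1-1/n}(g-X)\sim(n-1)\varphi.$$

The numbers $e_2/\varphi,\dots,e_n/\varphi$ thus have mean at most $1+o(1)$. By (10), their product is at least $1-o(1)$. By the equality case of the arithmetic–geometric mean inequality, they all tend to $1$.

Both inequalities in (10) are therefore asymptotic equalities. Each was obtained factor by factor, so $a_jz_{j-1}\sim\varphi$ for $j\ge2$ and $a_jz_j\sim2s$ for all $j$. By (21), $z_j/z_{j-1}\sim\rho$ for $j\ge2$, and $z_n\sim A\sim\sqrt{2s}\,\rho^{(n-1)/2}$. This gives the codes, and $a_j\sim2s/z_j$ gives the weights. Finally, $b_j\sim s$ by Lemma 4.5. $\square$

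**Corollary 4.7.1.** *For $1\le i\le n$,*

$$\frac{\log z_i}{\log\log t}\longrightarrow\frac{2i-1}{2n},\qquad\frac{a_i}{z_{n+1-i}}\longrightarrow1.$$

The position can thus be read linearly from the logarithm of the code. The decoder's weights are, asymptotically, the codes in reverse order.

### 4.5 Solutions of Smallest Norm

We finally compare training with explicit regularization. A minimizer of the loss plus a norm penalty has the smallest norm among the points with no larger loss, so we describe these points.

**Proposition 4.8.** *Take the plain encoder, impose the constraint $L\le\ell(s)$, and let $s\to\infty$.*

*(i) The minimizers of $\|\mathbf w\|^2+\|\mathbf a\|^2$ have an asymptotically linear code: $z_i=i\sqrt{2s}+O(1)$.*

*(ii) The minimizers of $\|\mathbf p\|^2$ satisfy (16) with $\rho=s^{1/n}$.*

*Proof.* The constraint implies that all the margins are at least $s$, so (1) and (10) apply. Conversely, it holds when all the margins are at least $\bar s=s+C_0$, for a suitable constant $C_0$. For any positive $w_1,\dots,w_n$, this is achieved by

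$$a_j=2\bar s/w_j,\qquad b_j=\bar s+a_jz_{j-1}. \tag{22}$$

Minimizers exist in both cases, because (1) bounds $\mathbf b$ in terms of $\mathbf v$.

(i) Taking $w_j=\sqrt{2\bar s}$ in (22) shows that a minimizer satisfies

$$\sum_j\big((a_j-w_j)^2+2a_jw_j\big)\le4ns+O(1).$$

Since $a_jw_j\ge2s$, we get $a_j-w_j=O(1)$ and $a_jw_j=2s+O(1)$. Hence $w_j=\sqrt{2s}+O(1)$.

(ii) Take $z_j=\sqrt{2s}\,\rho^{\,j-(n+1)/2}$ for $j\ge1$ in (22), with $\rho=s^{1/n}$. Then

$$\|\mathbf w\|^2\sim\|\mathbf a\|^2\sim2s^{2-1/n},\qquad\|\mathbf b\|^2-ns^2\sim4(n-1)s^{2-1/n}.$$

So a minimizer satisfies

$$(a_1^2+w_n^2)+\sum_{j\ge2}2se_j\le\|\mathbf p\|^2-ns^2\le(4n+o(1))\,s^{2-1/n}.$$

The second inequality gives $e_j=o(s)$ for all $j$, and then $w_n\sim z_n$ by (1). By (10) and $a_1^2+w_n^2\ge2a_1w_n$, the product of the $n$ terms on the left is at least $(1-o(1))\,4^ns^{2n-1}$.

Each of these terms is therefore equivalent to $4s^{2-1/n}$, and the inequalities used are asymptotic equalities. We obtain $a_1^2\sim z_n^2\sim2s\rho^{n-1}$ and $a_jz_j\sim2s$, as well as $a_jz_{j-1}\sim2s/\rho$ for $j\ge2$. This is (16). $\square$

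The comparison of (i) and (ii) identifies the cause of the nonlinearity. A linear code needs biases as large as $(2n-1)s$. A geometric code brings all of them down to about $s$, while keeping the weights of order $o(s)$. Gradient descent makes the same exchange as (ii), but with a different constant: at equal loss, its ratio $\rho$ is larger by the factor $(2n/(2n-1))^{1/n}$.

### 4.6 Conclusion

We asked which code is selected by continued training of the one-layer sigmoid decoder of [1] and its encoder. With either encoder, and for $n\ge3$, a linear code does not survive. With the plain encoder, the code becomes a geometric progression whose scale and ratio are explicit and independent of the initial point. The cause is the size of the decoder's biases, and a penalty that leaves them free selects the linear code.

These results are asymptotic for fixed $n$, and $\rho$ grows very slowly when $n$ is large. We have not determined the exponents for the biased encoder, nor which random initializations reach condition (II). The two-layer ReLU decoder trained with RMSprop in [1] would need a separate analysis.
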